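# A Representation Theorem for Static and Dynamic Quantile Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate factor models rest on a representation theorem: a panel has $r$ mean factors exactly when $r$ eigenvalues of its covariance matrix diverge. Quantile factor models have so far been postulated. We prove the corresponding theorem for quantiles, both for static loadings and for filters with infinitely many lags. The $k$-th *quantile eigenvalue* is defined as the fall in penalized expected check loss obtained from a $k$-th factor. We impose a density-type condition that requires neither moments nor weak dependence. Under it, $r$ factors can make the signs of the residuals idiosyncratic if and only if the $(r+1)$-th quantile eigenvalue stays bounded as the cross-section grows. The common quantiles are then unique up to a square-summable sequence, however weak the factors. When strong static factors exist at all quantiles, they generate exactly the information contained in cross-sectional averages of functions of the data. Finally, we estimate the dynamic model and its number of factors.

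## 1 Introduction

The approximate factor model, which grew out of the arbitrage pricing theory of Ross (1976), owes much of its standing to a theorem of Chamberlain and Rothschild (1983; CR hereafter). They showed that a factor structure need not be assumed. If exactly $r$ eigenvalues of the covariance matrix of $(X_1,\dots,X_N)$ diverge with $N$, the panel splits uniquely into $r$ common factors and a remainder whose covariance eigenvalues are bounded. Forni and Lippi (2001) proved the dynamic version. These theorems say what the number of factors is, and what principal components estimate.

Chen, Dolado and Gonzalo (2021; CDG hereafter) introduced quantile factor models (QFM), in which the $\tau$-quantile of $X_{it}$ given $f_t(\tau)$ equals $\lambda_i(\tau)'f_t(\tau)$. They estimate them by minimizing the check loss, a method called quantile factor analysis (QFA). No representation theorem supports this model. The conditional quantile equation alone has no content, since every stationary panel satisfies it with one constant factor and the marginal quantiles as loadings. The factors acquire a meaning only through a restriction on the dependence left in the residuals, which CDG take to be independence.

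Three questions therefore remain. Which panels have a quantile factor structure, and is it unique? Do the quantile factors account for all the comovement in the panel? What is the model when the loadings involve infinitely many lags, an extension that CDG leave open?

Second moments cannot answer these questions. Consider $X_i=(1+a_iv)^{1/2}\epsilon_i$, with a common shock $v$ and independent normal $\epsilon_i$. The series are uncorrelated, and their conditional variances are affine in one factor. Yet this panel needs no factor at the median and admits no finite number of factors at any other quantile (Example 3).

The contributions of the paper are the following.

1. For every $N$, we show that the gain in check loss from one more factor is comparable to the least dependence that the existing factors can leave in the residual signs. The constants do not depend on $N$ (Theorem 1).
2. We give a necessary and sufficient condition for a static or dynamic $r$-factor structure at a quantile, in terms of the distribution of the observables. We also prove uniqueness and identify the strength of each factor (Theorem 2).
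3. We show that static quantile factors, taken over all quantiles, miss no aggregate risk. In particular, they determine all strong mean factors (Theorem 3).
4. We extend QFA to infinitely many lags and select the number of dynamic factors consistently (Theorem 4).

**Related literature**

Work on QFM takes the existence of the factors as given. Ando and Bai (2020) and Belloni, Chen, Madrid Padilla and Wang (2023) add regressors. Chen and Feng (2025) use quantile-invariant factors that may be weak at particular quantiles. Closest to this paper, Liu (2026) defines a static approximate QFM through a concentration inequality for all bounded functions of the errors, and derives rates and limit laws. We instead ask when a decomposition exists, and our definition restricts only the residual signs.

For means, the dynamic model is due to Forni, Hallin, Lippi and Reichlin (2000), and Hallin and Lippi (2013) give a time-domain treatment. That theory relies on linear projections of the data, which have no counterpart for quantiles. The link between rank-one gains and the spectral norm of the gradient is known for smooth, strongly convex losses (Shalev-Shwartz, Gonen and Shamir, 2011; Khanna et al., 2017). The check loss has neither property, and replacing them is the main technical step here. That step uses an entropy bound for data-dependent selection of the kind in Russo and Zou (2016).

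**Structure of the Paper**

Section 2 defines the model and gives examples. Section 3 contains the representation theory, Section 4 treats estimation, and Section 5 concludes. All theorems are proved in the Appendix.

**Notations**

We write $|\cdot|$ for the Euclidean or Frobenius norm, and for the length of an interval. The space $L^2$ of real random variables has norm $\|\cdot\|$, and $P_H$ is the orthogonal projection on $H\subset L^2$. For sequences $a=(a_i)$ and $b=(b_i)$ in $L^2$, let $\langle a,b\rangle_N=\sum_{i\le N}\mathbb E[a_ib_i]$ and $\|a\|_N^2=\langle a,a\rangle_N$. Functions and projections act on sequences term by term. The positive constants $c,C$ may change from line to line and never depend on $N$ or $T$.

## 2 The Model and Some Illustrative Examples

### 2.1 Static and Dynamic Quantile Factor Structures

Let $\{X_{it}:i\ge1,\ t\in\mathbb Z\}$ be strictly stationary. Write $X_{it}=X_i\circ\vartheta^t$, where $\vartheta$ is an invertible measure-preserving map of the probability space. No moment of $X_i$ is assumed to exist. We treat two cases together through an operator $U$ on $L^2$. In the *static* case $U$ is the identity, and in the *dynamic* case $Ug=g\circ\vartheta$.

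For $g_1,\dots,g_k\in L^2$, let $H(g_1,\dots,g_k)$ be the closed linear span of $\{U^lg_j:l\in\mathbb Z,\ j\le k\}$. We call it a *$k$-factor space*; the only $0$-factor space is $\{0\}$. A sequence $q=(q_i)$ has *rank at most $k$* if all its terms lie in one $k$-factor space.

Put $q_{it}=q_i\circ\vartheta^t$. In the static case, rank at most $k$ means $q_{it}=\lambda_i'f_t$ for a $k$-dimensional stationary process $f_t$. In the dynamic case, it means that $q_{it}$ is a mean-square limit of distributed lags $\sum_l\lambda_{il}'f_{t-l}$ of such a process.

Dependence is measured by the seminorm
$$
\sigma_N(a)=\sup_{g\in L^2}\|P_{H(g)}a\|_N\le\|a\|_N .
$$
In the static case, $\sigma_N(a)^2$ is the largest eigenvalue of $(\mathbb E[a_ia_j])_{i,j\le N}$. In the dynamic case, when a spectral density matrix exists, it is the integral over frequencies of its largest eigenvalue (Brillinger, 1981, Chapter 9).

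Projections on factor spaces commute with $U$, so the Gram–Schmidt procedure splits a $k$-factor space into $k$ orthogonal one-factor spaces. Hence
$$
|\langle a,b\rangle_N|\le\sqrt k\,\sigma_N(a)\,\|b\|_N\qquad\text{if $b$ has rank at most }k. \tag{1}
$$

Fix $\tau\in(0,1)$ and $B\ge1$. Let $\psi(x)=\tau-\mathbf 1\{x\le0\}$, $\rho(x)=x\psi(x)$ and $w(y)=(|y|-B)_+^2$. Define
$$
W_N(q)=\sum_{i\le N}\mathbb E\,w(q_i),\qquad R_N(q)=\sigma_N\big(\psi(X-q)\big)^2+W_N(q).
$$
Both are nondecreasing in $N$.

**Definition 1.** *An $r$-factor representation at $\tau$ is a sequence $q$ of rank at most $r$ with $\sup_NR_N(q)<\infty$. The smallest $r$ for which one exists is denoted $r(\tau)$, with $r(\tau)=\infty$ if there is none.*

The first term of $R_N$ imposes the CR condition on the residual signs $\psi(X_i-q_i)$. The second keeps $q$ in $[-B,B]$ up to a square-summable error, and replaces the compact parameter space of CDG.

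The definition contains an approximate quantile restriction. Taking $g=\mathbf 1_A$ shows that, for every event $A$ of positive probability,
$$
\sum_{i\ge1}\big(P[X_i\le q_i\mid A]-\tau\big)^2\le\sup_NR_N(q)/P[A].
$$
Thus $q_i$ is asymptotically a $\tau$-quantile of $X_i$ conditionally on any fixed event.

### 2.2 Examples

**Example 1. The model of CDG.** Let $X_{it}=\lambda_i'f_t+u_{it}$ with bounded factors and loadings. Given the factors, let the $u_{it}$ be independent with $P[u_{it}\le0]=\tau$. The signs are then white noise with covariance $\tau(1-\tau)I$, so $q_i=\lambda_i'f_0$ is a representation for large $B$.

**Example 2. Location and scale with infinitely many lags.** Let
$$
X_{it}=\sum_{l\ge0}\alpha_i^lg_{t-l}+\Big(\sum_{l\ge0}\beta_i^lv_{t-l}\Big)\epsilon_{it},\qquad 0\le\alpha_i,\beta_i\le\tfrac12 .
$$
Here $(g_t,v_t)$ is stationary, $|g_t|\le1\le v_t\le2$, and the $\epsilon_{it}$ are i.i.d. Cauchy and independent of $(g,v)$. Replacing $\epsilon_{it}$ by its $\tau$-quantile gives a dynamic two-factor representation for large $B$. Its static rank is in general infinite.

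**Example 3. A factor in the variances.** Let $X_i=(1+a_iv)^{1/2}\epsilon_i$. Here $v$ is uniform on $[0,1]$, the $\epsilon_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $v$, and $(a_i)$ is equidistributed in $[0,1/2]$. In the static case $r(1/2)=0$, whereas $r(\tau)=\infty$ for all $\tau\ne1/2$ and all $B$ (Section A.6).

## 3 Existence and Uniqueness of Quantile Factors

### 3.1 Quantile Eigenvalues

Let
$$
\ell(x,y)=\rho(x-y)-\rho(x)+w(y),\qquad L_N(q)=\sum_{i\le N}\mathbb E\,\ell(X_i,q_i).
$$
Since $|\rho(x-y)-\rho(x)|\le|y|$, the function $L_N$ is finite and bounded below. For $k\ge0$, define the $(k+1)$-th *quantile eigenvalue* by
$$
\mu_{k+1}(N)=\inf_{\operatorname{rank}q\le k}\big[L_N(q)+W_N(q)\big]-\inf_{\operatorname{rank}q\le k+1}L_N(q)\ \ge0. \tag{2}
$$
With squared loss and no penalty, the static version of (2) is exactly the $(k+1)$-th eigenvalue of $(\mathbb E[X_iX_j])_{i,j\le N}$. Some penalty is needed, because a single factor could otherwise gain an infinite amount by reproducing one Cauchy series. It is doubled in the first infimum so that a small value of (2) also certifies that the penalty is almost inactive.

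The number $\mu_{k+1}(N)$ depends only on the law of the first $N$ series. Indeed, conditional expectation given those series commutes with $U$ and so does not raise the rank. By Jensen's inequality it does not raise $L_N$ or $W_N$ either.

We compare (2) with the least residual dependence attainable with $k$ factors,
$$
\delta_k(N)=\inf_{\operatorname{rank}q\le k}R_N(q).
$$

**Assumption 1.** *There are constants $0<c_0\le1\le C_0$ with the following property. For any finite set of cells $j=(i,t)$ and any nonrandom intervals $I_j$, the count $Z=\sum_j\mathbf 1\{X_j\in I_j\}$ satisfies*
$$
\text{(i)}\quad\mathbb Ee^{-Z}\le\exp\Big(-c_0\sum_j|I_j\cap[-B,B]|\Big),\qquad\text{(ii)}\quad\mathbb Ee^{Z}\le\exp\Big(C_0\sum_j|I_j|\Big).
$$
*In the static case only cells with $t=0$ are needed.*

Suppose the cells are independent given some $\sigma$-field, with conditional densities that are uniformly bounded above, and uniformly bounded below on $[-B,B]$. Then Assumption 1 follows from $1+x\le e^x$. By successive conditioning, it also holds if these bounds apply to the density of each cell given all the others.

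The assumption is not a weak dependence condition. It holds for $X_{it}=Y_{it}+\epsilon_{it}$, where $Y$ is *any* uniformly bounded array and $\epsilon$ is an independent i.i.d. array with a bounded, continuous, positive density.

**Theorem 1.** *Under Assumption 1, in both the static and the dynamic case, for all $N\ge1$ and $k\ge0$,*
$$
c\,\delta_k(N)-C(k+1)\ \le\ \mu_{k+1}(N)\ \le\ C(k+1)\big(\delta_k(N)+1\big).
$$
*The constants depend only on $B$, $c_0$ and $C_0$.*

**Remark 1.1:** The usual expansion of the expected check loss is not available here. The fits in (2) are functions of the data and may interpolate some of the series, so $X_i$ need not have a density given $q_i$. We show instead that, along fits of rank $k$, the loss is squeezed between two quadratics up to an additive error of order $k$ (Lemma 2). An error of order $k\log N$ would not suffice, because it could not separate bounded eigenvalues from diverging ones.

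**Remark 1.2:** Neither half of Assumption 1 can be dropped. Take the static case with $\tau=1/2$ and $k=0$.

If the $X_i$ are i.i.d. uniform on $[-2,-1]\cup[1,2]$, then (ii) holds and $\delta_0=1/4$. But the fit $q_i=\operatorname{sign}(\sum_{j\le N}\operatorname{sign}X_j)$ shows that $\mu_1(N)\ge c\sqrt N$.

For the other half, let $\epsilon_i$ be i.i.d. normal and let $v=\pm1$ be an independent fair sign. According to independent fair coins, set $X_i=\epsilon_i$ or $X_i=2^{-i}v$. Then (i) holds and $\delta_0(N)\ge N/16$. However, $\ell(X_i,y)\ge\ell(\epsilon_i,y)-2^{-i}$, so Theorem 1 applied to $(\epsilon_i)$ shows that $\mu_1(N)$ is bounded.

### 3.2 The Representation Theorem

**Theorem 2.** *Under Assumption 1, the following hold in both the static and the dynamic case.*

*(a) An $r$-factor representation at $\tau$ exists if and only if $\sup_N\mu_{r+1}(N)<\infty$. Otherwise $\mu_{r+1}(N)\to\infty$. Thus $r(\tau)$ is the number of diverging quantile eigenvalues.*

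*(b) If $q$ is a representation, then a sequence $\tilde q$ of finite rank is a representation if and only if $\sum_{i\ge1}\|q_i-\tilde q_i\|^2<\infty$.*

*(c) Let $q$ be a representation of rank $r=r(\tau)$, and put $e_k(N)=\inf_{\operatorname{rank}b\le k}\|q-b\|_N^2$. Then, for $0\le k<r$,*
$$
c\,\big(1+e_k(N)\big)\le1+\mu_{k+1}(N)\le C\,\big(1+e_k(N)\big).
$$
*In the static case, write $q_i=\lambda_i'f$ with $\mathbb E[ff']=I_r$. The smallest eigenvalue of $\sum_{i\le N}\lambda_i\lambda_i'$ diverges, and the linear span of $f$ is the same for all representations of rank $r$.*

**Remark 2.1:** Factor strength is a conclusion of the theorem. In the static case, (c) says that $\mu_k(N)$ has the same order as the $k$-th eigenvalue of $\sum_{i\le N}\lambda_i\lambda_i'$, however slowly that diverges. Also, suppose Assumption 1 holds for every $B$. Then (b), applied with the larger of two bounds, shows that $r(\tau)$ is the same for all $B$ at which it is finite.

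**Remark 2.2:** In the dynamic case, the idiosyncratic condition bounds the integral of the largest dynamic eigenvalue. Forni and Lippi (2001) bound its essential supremum. Our condition is weaker and allows long memory. Their spectral densities are not needed here, and as in their theorem the filters may be two-sided.

**Remark 2.3:** Unbounded factors can be accommodated. Let $m$ be a sequence of finite rank such that $X-m$ satisfies Assumption 1, and replace $w(q_i)$ by $w(q_i-m_i)$ throughout. Lemma 2 then applies to the shifted sequences. Theorems 1 and 2 follow with the same proofs, with constants that also depend on the rank of $m$.

### 3.3 What the Quantile Factors Capture

QFM were introduced to recover common shocks that move any feature of the distribution. The next result shows that they do so whenever the representations exist.

**Theorem 3.** *Consider the static case, and let Assumption 1 hold for every $B$. Suppose that for each $\tau$ in a dense set $\mathcal T\subset(0,1)$ there is a representation $q_i(\tau)=\lambda_i(\tau)'f(\tau)$, with $B$ depending on $\tau$. Let $\mathcal G$ be the completed $\sigma$-field generated by these factors.*

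*(a) For $\tau<\tau'$ in $\mathcal T$, $\ N^{-1}\sum_{i\le N}P[q_i(\tau)\ge q_i(\tau')]\to0$.*

*(b) For any functions $\varphi_i$ of uniformly bounded total variation,*
$$
\frac1N\sum_{i\le N}\big(\varphi_i(X_i)-\mathbb E[\varphi_i(X_i)\mid\mathcal G]\big)\to0\quad\text{in }L^2. \tag{3}
$$

*(c) Suppose that, at each $\tau\in\mathcal T$, the loadings are bounded and $N^{-1}\sum_{i\le N}\lambda_i\lambda_i'$ is uniformly positive definite for large $N$. Then $\mathcal G$ is the smallest complete $\sigma$-field for which (3) holds.*

**Remark 3.1:** Part (a) says that the common quantiles are asymptotically non-crossing, although they are defined one level at a time. If $\sup_i\mathbb EX_i^2<\infty$, truncation extends (3), in $L^1$, to $\varphi_i(x)=a_ix$ with bounded weights $a_i$. Strong mean factors with bounded loadings are limits of such averages. They are therefore functions of the quantile factors.

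## 4 Estimation of the Dynamic Model

Let $q$ be a dynamic $r$-factor representation with terms in $H(g_1,\dots,g_r)$, and let $Q^0=(q_{it})_{i\le N,\,1\le t\le T}$. Let $q_i^p$ be the projection of $q_i$ on the span of $\{U^lg_j:|l|\le p,\ j\le r\}$. The error from truncating the lags is $\gamma_p^2=\|q-q^p\|_N^2/N$.

Let $\mathcal Q_{k,p}$ be the set of $N\times T$ matrices with entries $\sum_{|l|\le p}\lambda_{il}'f_{t-l}$, where $\lambda_{il},f_t\in\mathbb R^k$ are arbitrary. Define $\hat L(Q)=\sum_{i,t}\ell(X_{it},Q_{it})$. The estimator $\hat Q_k$ is any measurable element of $\mathcal Q_{k,p}$ whose loss is within $1$ of the infimum over that set. For $p=0$ this is QFA with a penalty in place of a compact parameter space.

Fix $k_{\max}\ge r$. Following Bai and Ng (2002) and CDG, let
$$
\hat r=\mathop{\rm argmin}_{0\le k\le k_{\max}}\Big[\frac{\hat L(\hat Q_k)}{NT}+kP_{NT}\Big],\qquad\omega_{NT}=\Big(\frac1N+\frac{p+1}T\Big)\log(NT)+\gamma_p^2 .
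$$

**Assumption 2.** *There is $C_2$ such that $\mathbb E\exp\big(\sum_{i,t}a_{it}\psi(X_{it}-q_{it})\big)\le\exp\big(C_2\sum_{i,t}a_{it}^2\big)$ for all finite nonrandom arrays $(a_{it})$.*

This concerns only the signs at the quantile of interest. It holds, for instance, when they are martingale differences in some ordering of the cells.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $N,T\to\infty$ with $\omega_{NT}\to0$.*

*(a) For $r\le k\le k_{\max}$, $\ \mathbb E|\hat Q_k-Q^0|^2/(NT)\le C\omega_{NT}$.*

*(b) If $r\ge1$, suppose also that for some $\kappa>0$, $\ \inf_{Q\in\mathcal Q_{r-1,p}}|Q-Q^0|^2\ge\kappa NT$ with probability tending to one. If $P_{NT}\to0$ and $P_{NT}/\omega_{NT}\to\infty$, then $P[\hat r=r]\to1$.*

**Remark 4.1:** The number of lags multiplies $1/T$ but not $1/N$, because the lagged factors are not treated as separate static factors. In Example 2, $\gamma_p^2\le C4^{-p}$. Taking $p=\lceil\log T\rceil$ gives the static rate of CDG up to logarithms. The condition in (b) is a sample form of strong factors, and for $p=0$ it is the usual bound on the $r$-th singular value.

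## 5 Conclusions

Under a density-type condition, a panel has a finite factor structure at a quantile exactly when finitely many quantile eigenvalues diverge. The number of factors, their strengths and the common quantiles are then features of the distribution of the data, in both the static and the dynamic model.

Several questions remain open:

- **One-sided filters.** Forecasting requires a dynamic representation in current and past shocks only.
- **Completeness in the dynamic case.** Theorem 3 is proved only for static factors.
- **Computation.** Theorem 4 concerns near-global minimizers and says nothing about the convergence of alternating algorithms.

## Appendix: Proofs

In Sections A.1 and A.2 the constants depend only on $B$, $c_0$ and $C_0$. Let
$$
s(a)=\psi(X-a)-w'(a),\qquad D_N(a,b)=L_N(b)-L_N(a)+\langle s(a),b-a\rangle_N .
$$
Since $-s(a)$ is a subgradient of the convex function $L_N$, we have $D_N\ge0$. Since $w'^2=4w$ and $\sqrt w$ is 1-Lipschitz,
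$$
\sigma_N(s(a))^2\le8R_N(a),\qquad R_N(a)\le2\sigma_N(s(a))^2+9W_N(a),\qquad W_N(b)\le2W_N(a)+2\|a-b\|_N^2. \tag{A.1}
$$

We use the following inequality several times. Let $\zeta$ be a discrete random element with probabilities $\pi(z)$ and Shannon entropy $\operatorname{Ent}(\zeta)$. Let $A_z$ be random variables with $\mathbb Ee^{A_z}\le1$ for each $z$. Then, whatever the dependence between $\zeta$ and the $A_z$,
$$
\mathbb EA_\zeta\le\operatorname{Ent}(\zeta). \tag{A.2}
$$
Indeed, $\mathbb E[\pi(\zeta)e^{A_\zeta}]\le\sum_z\pi(z)\mathbb Ee^{A_z}\le1$, and Jensen's inequality gives (A.2). Recall also that a positive integer variable $M$ has $\operatorname{Ent}(M)\le1+\log\mathbb EM$.

### A.1 Curvature of the Check Loss

**Lemma 1.** *Fix $n$ cells, and let $z=(y,h)\in\mathbb R^n\times\mathbb R^n$ be a square-integrable random vector, arbitrarily dependent on $X$. Put*
$$
J=\sum_j\big[\ell(X_j,y_j+h_j)+\ell(X_j,y_j-h_j)-2\ell(X_j,y_j)\big].
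$$
*Suppose that for each $u\in(0,2B]$ there is a discrete random vector $z^u=(y^u,h^u)$ with*
$$
\operatorname{Ent}(z^u)\le\mathcal E(u),\qquad\mathbb E\sum_{m\le2n}\big(|z_m-z_m^u|-u/8\big)_+^2\le u^2v .
$$
*Let $\bar{\mathcal E}=\int_0^{2B}\mathcal E(u)\,du$. Then, under Assumption 1,*
$$
c\,\mathbb E|h|^2-C(\bar{\mathcal E}+v)\ \le\ \mathbb EJ\ \le\ C\big(\mathbb E|h|^2+\bar{\mathcal E}+v\big).
$$

*Proof.* The second difference of $\rho$ is the tent function $(|h_j|-|X_j-y_j|)_+$. That of $w$ is
$$
G_j=2\int_{|x|>B}(|h_j|-|x-y_j|)_+\,dx\in[0,2h_j^2].
$$
Let $I_j(t)=\{x:|x-y_j|<|h_j|-t\}$ and $Z(t)=\sum_j\mathbf 1\{X_j\in I_j(t)\}$. Then
$$
J=\int_0^\infty Z(u)\,du+\sum_jG_j .
$$

Fix $u\le2B$, and define $I_j^u(t)$ in the same way from $z^u$. Call $j$ bad if $|y_j-y_j^u|>u/4$ or $|h_j-h_j^u|>u/4$. The expected number of bad cells is at most $64v$. For all other cells,
$$
I_j(2u)\subset I_j^u(3u/2)\subset I_j(u)\subset I_j^u(u/2). \tag{A.3}
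$$

*Lower bound.* Apply (A.2) and Assumption 1(i) to the intervals $I_j^u(3u/2)$, which are determined by $z^u$. Each bad cell changes a count by at most $1$ and a length within $[-B,B]$ by at most $2B$. So (A.3) gives
$$
\mathbb EZ(u)\ge c_0\,\mathbb E\sum_j|I_j(2u)\cap[-B,B]|-\mathcal E(u)-Cv .
$$
If $|h_j|\le4B$, then $\int_0^{2B}|I_j(2u)|\,du=h_j^2/2$, and the part of this integral outside $[-B,B]$ is at most $G_j/4$. If $|h_j|>4B$, then $G_j\ge2(h_j^2-2B|h_j|)\ge h_j^2$. In both cases
$$
c_0\int_0^{2B}|I_j(2u)\cap[-B,B]|\,du+G_j\ge c_0h_j^2/2 .
$$
Integrating over $u$ proves the lower bound.

*Upper bound.* By (A.2), Assumption 1(ii) and (A.3),
$$
\mathbb EZ(u)\le2C_0\,\mathbb E\sum_j(|h_j^u|-u/2)_++\mathcal E(u)+64v .
$$
Using $(x-u/4)_+\le(2/u)(x-u/8)_+^2$, we have
$$
(|h_j^u|-u/2)_+\le(|h_j|-u/4)_++\frac2u\big(|h_j-h_j^u|-u/8\big)_+^2 .
$$
Hence $\int_0^{2B}\mathbb EZ(u)\,du\le C(\mathbb E|h|^2+\bar{\mathcal E}+v)$. Finally, $\int_{2B}^\infty Z(u)\,du\le\sum_j(|h_j|-2B)_+\le|h|^2$ and $\sum_jG_j\le2|h|^2$. ∎

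**Lemma 2.** *Under Assumption 1, if $a$ and $b$ have rank at most $k$, where $k\ge1$, then*
$$
c\|b-a\|_N^2-C\big(k+W_N(a)\big)\ \le\ D_N(a,b)\ \le\ C\big(\|b-a\|_N^2+k+W_N(a)\big).
$$

*Proof.* Let the sequences $y,h$ lie in one space $H(g_1,\dots,g_{2k})$. Put
$$
J_N(y,h)=L_N(y+h)+L_N(y-h)-2L_N(y).
$$
For $\varepsilon\in(0,1]$, let $K_\varepsilon=k\log(e/\varepsilon)+\varepsilon^2\big(W_N(y)+\|h\|_N^2\big)$. We claim that
$$
c\|h\|_N^2-CK_\varepsilon\le J_N(y,h)\le C\big(\|h\|_N^2+K_\varepsilon\big). \tag{A.4}
$$

All terms in (A.4) are continuous in $L^2$. We may therefore assume that $y_i,h_i$, $i\le N$, are linear combinations of the $U^lg_j$ with $|l|\le p$, for some $p$. Stack $(y_{it},h_{it})$ over $i\le N$ and $T$ consecutive periods into $z\in\mathbb R^{2NT}$. In the static case use only period $0$, so that $T=1$ and $p=0$. The vector $z$ lies in a nonrandom subspace $V$ of dimension at most $d=2k(T+2p)$.

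Let
$$
m^2=1+\mathbb E\sum_jw(z_j)\le1+T\big(W_N(y)+\|h\|_N^2\big).
$$
Let $|\cdot|_{\mathcal K}$ be the norm whose unit ball is $\mathcal K=[-B,B]^{2NT}+\{x:|x|\le m\}$. Then $|z|_{\mathcal K}\le\max\{1,(\sum_jw(z_j))^{1/2}/m\}$. Hence $M=\max\{1,\lceil|z|_{\mathcal K}\rceil\}$ satisfies $\mathbb EM\le2$.

Put $\eta=\varepsilon u/(8B)$. By the volume argument, valid in any norm, $V\cap M\mathcal K$ has an $\eta$-net in $|\cdot|_{\mathcal K}$ with at most $(3M/\eta)^d$ points. Fix one such net for each value of $M$, and let $z^u$ be a point of the net nearest to $z$. Then
$$
\operatorname{Ent}(z^u)\le2+d\log(6/\eta).
$$
Moreover, $z-z^u\in\eta\mathcal K$ is the sum of a vector with entries bounded by $u/8$ and a vector of Euclidean norm at most $\eta m$. Lemma 1 therefore applies with $v=\varepsilon^2m^2$ and $\bar{\mathcal E}\le Cd\log(e/\varepsilon)$.

By stationarity, $\mathbb EJ=TJ_N(y,h)$. Dividing by $T$, and letting $T\to\infty$ in the dynamic case, gives (A.4).

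The subgradient inequality at the midpoint of $a$ and $b$ gives $D_N(a,b)\ge J_N\big(\frac{a+b}2,\frac{b-a}2\big)$. The lower bound of the lemma follows from (A.4) and (A.1), with $\varepsilon$ a sufficiently small constant. For the upper bound, use (A.4) with $\varepsilon=1$ and
$$
D_N(a,b)\le D_N(a,b)+D_N(a,2a-b)=J_N(a,b-a).\qquad∎
$$

**Lemma 3.** *Under the conditions of Lemma 2,*
$$
\text{(i)}\quad\|a-b\|_N^2\le Ck\big(1+R_N(a)+R_N(b)\big),\qquad\text{(ii)}\quad R_N(b)\le C\big(k+R_N(a)+\|a-b\|_N^2\big).
$$

*Proof.* By (1) and (A.1),
$$
D_N(a,b)\le D_N(a,b)+D_N(b,a)=\langle s(a)-s(b),b-a\rangle_N\le C\sqrt{k\big(R_N(a)+R_N(b)\big)}\,\|a-b\|_N .
$$
The lower bound of Lemma 2 now gives (i).

For (ii), let $g$ be a sequence of rank at most one. We have
$$
0\le D_N(a,b+g)=D_N(a,b)+D_N(b,b+g)-\langle s(b)-s(a),g\rangle_N .
$$
By Lemma 2 and (A.1), for a constant $C_1$,
$$
\langle s(b)-s(a),g\rangle_N-C_1\|g\|_N^2\le C\big(k+W_N(a)+\|a-b\|_N^2\big).
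$$
Take $g=P_H(s(b)-s(a))/(2C_1)$, where $H$ is a one-factor space. The supremum of the left side over $H$ is $\sigma_N(s(b)-s(a))^2/(4C_1)$. The triangle inequality and (A.1) give (ii). ∎

### A.2 Proof of Theorem 1

Let $q$ and $b$ have ranks at most $k$ and $k+1$. By (1), (A.1) and Lemma 2,
$$
\begin{aligned}
L_N(q)+W_N(q)-L_N(b)&=W_N(q)+\langle s(q),b-q\rangle_N-D_N(q,b)\\
&\le C\sqrt{(k+1)R_N(q)}\,\|b-q\|_N-c\|b-q\|_N^2+C\big(k+1+W_N(q)\big)\\
&\le C(k+1)\big(1+R_N(q)\big).
\end{aligned}
$$
Taking the supremum over $b$ and the infimum over $q$ gives the upper bound.

For the lower bound, write $\mu=\mu_{k+1}(N)$, and choose $q$ within $1$ of the first infimum in (2). Then
$$
W_N(q)+\Big[L_N(q)-\inf_{\operatorname{rank}b\le k+1}L_N(b)\Big]\le\mu+1 .
$$
Both terms are nonnegative, so each is at most $\mu+1$. For $g$ of rank at most one, Lemma 2 then gives
$$
\mu+1\ge L_N(q)-L_N(q+g)\ge\langle s(q),g\rangle_N-C_1\|g\|_N^2-C(k+1+\mu).
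$$
Optimizing over $g$ as in Lemma 3 yields $\sigma_N(s(q))^2\le C(\mu+k+1)$. By (A.1), $\delta_k(N)\le R_N(q)\le C(\mu+k+1)$. ∎

### A.3 Proof of Theorem 2

In the dynamic case, weak limits of sequences of rank $r$ can have larger rank. The next lemma recovers the rank at a square-summable cost.

**Lemma 4.** *Let $a$ be a sequence in $L^2$. Suppose that for each $N$ there is an $r$-factor space $H_N$ with $\|a-P_{H_N}a\|_N^2\le K$. Then there is an $r$-factor space $H$ with $\sum_{i\ge1}\|a_i-P_Ha_i\|^2\le(r+1)K$.*

*Proof.* Call a closed subspace invariant if $U$ maps it onto itself. Work in the separable invariant space generated by the $a_i$ and the $H_N$. Along a subsequence, $P_{H_N}$ converges in the weak operator topology to an operator $A$. It satisfies $0\le A\le I$, commutes with $U$, and has
$$
\sum_{i\ge1}\mathbb E[a_i\,(I-A)a_i]\le K .
$$
Let $H$ be the spectral subspace of $A$ for the interval $(r/(r+1),1]$. It is invariant, and $I-P_H\le(r+1)(I-A)$. It remains to show that $H$ is an $r$-factor space. We use the standard construction of spectral multiplicity theory.

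Let $\nu_g$ be the symmetric measure on the unit circle with Fourier coefficients $\mathbb E[g\,U^lg]$. The space $H(g)$ is isometric to the space of conjugate-symmetric $\phi\in L^2(\nu_g)$, and the element corresponding to $\phi$ has spectral measure $|\phi|^2\nu_g$.

Every nonzero separable invariant space contains a vector whose spectral measure dominates those of all its other vectors. To find one, write the space as an orthogonal sum $\bigoplus_lH(v_l)$ with unit vectors $v_l$, and take $\sum_l2^{-l}v_l$. Choose such a vector $g_1$ in $H$, then such a vector $g_2$ in $H\ominus H(g_1)$, and so on.

Suppose $H$ is not an $r$-factor space. Then we obtain nonzero $g_1,\dots,g_{r+1}$, with orthogonal $H(g_j)$ and $\nu_{g_{r+1}}\ll\nu_{g_j}$. Let $e_j\in H(g_j)$ correspond to $(d\nu_{g_{r+1}}/d\nu_{g_j})^{1/2}$, normalized to unit length. The vector $e=(e_1,\dots,e_{r+1})$ then has matrix spectral measure $I\nu$, for a probability measure $\nu$.

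For any $g$, the vectors $P_{H(g)}e$ and $e-P_{H(g)}e$ are orthogonal at all leads and lags. So the matrix spectral measure of $P_{H(g)}e$ is dominated by $I\nu$, and its density has rank at most one. Its trace is therefore at most $\nu$, which gives $\sum_j\|P_{H(g)}e_j\|^2\le1$.

Splitting $H_N$ into $r$ orthogonal one-factor spaces gives $\sum_j\|P_{H_N}e_j\|^2\le r$. In the limit, $\sum_j\mathbb E[e_j\,Ae_j]\le r$. But each of these $r+1$ terms exceeds $r/(r+1)$, because $e_j\in H$. This is a contradiction. ∎

*Part (a).* The sequence $\delta_r(N)$ is nondecreasing in $N$. By Theorem 1, $\mu_{r+1}(N)$ is bounded if $\delta_r(N)$ is bounded, and tends to infinity otherwise. A representation clearly makes $\delta_r(N)$ bounded.

Conversely, suppose $\sup_N\delta_r(N)<K$. Choose $q^N$ of rank at most $r$ with $R_N(q^N)\le K$. For $M\ge N$ we also have $R_N(q^M)\le K$. By Lemma 3(i),
$$
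\|q^M-q^N\|_N^2\le K_1\qquad\text{for all }M\ge N,
$$
where $K_1$ does not depend on $M$ or $N$. In particular, for each $i$ the sequence $(q_i^M)_{M\ge i}$ is bounded in $L^2$. Along a diagonal subsequence it converges weakly to some $a_i$. By weak lower semicontinuity of the norm, $\|a-q^N\|_N^2\le K_1$ for all $N$.

Lemma 4 now provides a sequence $q=P_Ha$ of rank at most $r$ with $\|q-q^N\|_N^2\le2(r+2)K_1$ for all $N$. Lemma 3(ii), applied to $q^N$ and $q$, gives $\sup_NR_N(q)<\infty$.

*Part (b).* The two directions are the two parts of Lemma 3.

*Part (c).* Since $R_N(q)$ is bounded, Lemma 3 shows that $1+R_N(b)$ and $1+\|q-b\|_N^2$ are comparable, uniformly over $N$ and over $b$ of rank at most $k$. Take infima over $b$ and apply Theorem 1.

In the static case, $e_{r-1}(N)$ is the smallest eigenvalue of $\sum_{i\le N}\lambda_i\lambda_i'$, and it diverges by (a). Let another representation lie in an $r$-dimensional space $\tilde H$, and put $f^\perp=f-P_{\tilde H}f$. By (b), $\sum_i\|\lambda_i'f^\perp\|^2<\infty$. This forces $f^\perp=0$, so $f$ spans $\tilde H$. ∎

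### A.4 Proof of Theorem 3

Fix $\tau_1<\dots<\tau_m$ in $\mathcal T$, and write $\psi_{il}=\tau_l-\mathbf 1\{X_i\le q_i(\tau_l)\}$. Stack the factors at these levels into a finite-dimensional vector $F$. Let $\mathcal C$ be the class of events that $F$ lies in an intersection of at most $m$ open or closed half-spaces, including degenerate ones. This is a VC class, so it is totally bounded in $L^2$ (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Lemma 2.6.17). We claim that
$$
\sup_{A_i\in\mathcal C,\ |a_i|\le1}\Big\|\frac1N\sum_{i\le N}a_i\mathbf 1_{A_i}\psi_{il}\Big\|\to0\qquad\text{for each }l. \tag{A.5}
$$
To see this, replace each $\mathbf 1_{A_i}$ by a nearest element of an $\eta$-net of size $K_\eta$, at a total cost of at most $\eta$. Group the indices by their net element. Within each group, $\|\sum a_i\psi_{il}\|\le C\sqrt N$ by Definition 1. The supremum is thus at most $\eta+CK_\eta/\sqrt N$, and $\eta$ is arbitrary.

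*Part (a).* Take $\tau_1=\tau$ and $\tau_2=\tau'$. On $A_i=\{q_i(\tau)\ge q_i(\tau')\}$ we have $\psi_{i2}-\psi_{i1}\ge\tau'-\tau$. Apply (A.5) and take expectations.

*Part (b).* Put $\tau_0=0$, $\tau_{m+1}=1$ and $\psi_{i0}=\psi_{i,m+1}=0$. Choose the grid with all gaps at most $\varepsilon$. For thresholds $x_i$, let $l_i$ be the first $l$ with $q_i(\tau_l)\ge x_i$, and let $l_i=m+1$ if there is none. The event $\{l_i=l\}$ belongs to $\mathcal C$, and on it
$$
\tau_{l-1}-\psi_{i,l-1}\le\mathbf 1\{X_i\le x_i\}\le\tau_l-\psi_{il}.
$$
By (A.5), for weights $a_i\in[0,1]$,
$$
\Big\|\frac1N\sum_{i\le N}a_i\mathbf 1\{X_i\le x_i\}-\frac1N\sum_{i\le N}a_i\tau_{l_i}\Big\|\le\varepsilon+o(1),
$$
uniformly in the thresholds and weights. The second average is $\mathcal G$-measurable, conditional expectation is the best $L^2$ approximation, and $\varepsilon$ is arbitrary. So (3) holds uniformly over $\varphi_i(x)=a_i\mathbf 1\{x\le x_i\}$.

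A monotone function with values in $[0,1]$ equals $\int_0^1\mathbf 1\{\varphi_i>y\}\,dy$. Each of these level sets is a half-line or trivial, and $X_i$ has no atoms by Assumption 1(ii). Minkowski's inequality thus gives (3) for such functions. The Jordan decomposition gives the general case.

*Part (c).* Let (3) hold for a complete $\sigma$-field $\mathcal G'$. Fix $\tau\in\mathcal T$, and put $M_N(v)=N^{-1}\sum_{i\le N}\ell(X_i,\lambda_i'v)$. Lemma 2, inequality (1) and the conditions on the loadings imply, for large $N$ and every square-integrable random vector $v$,
$$
c\,\mathbb E|v-f|^2-C/N\le\mathbb EM_N(v)-\mathbb EM_N(f)\le C\,\mathbb E|v-f|^2+C/N. \tag{A.6}
$$
Choose a random vector $f^\varepsilon$ with values in a finite set $\Gamma$ and $\mathbb E|f^\varepsilon-f|^2\le\varepsilon$. For nonrandom $v$, the function $x\mapsto\ell(x,\lambda_i'v)$ has total variation at most $|\lambda_i'v|$. By (3),
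$$
\max_{v\in\Gamma}\big|M_N(v)-\mathbb E[M_N(v)\mid\mathcal G']\big|\to0\quad\text{in }L^2 .
$$
Let $v_N$ minimize $\mathbb E[M_N(v)\mid\mathcal G']$ over $\Gamma$. It is $\mathcal G'$-measurable, and $\mathbb EM_N(v_N)\le\mathbb EM_N(f^\varepsilon)+o(1)$. By (A.6), $\mathbb E|v_N-f|^2\le C\varepsilon+o(1)$. As $\varepsilon$ is arbitrary, $f$ is $\mathcal G'$-measurable. ∎

### A.5 Proof of Theorem 4

Let $Q^p=(q_{it}^p)\in\mathcal Q_{r,p}$, $\ \Delta=\hat Q_k-Q^p$ and $d=(k_{\max}+r)\{N(2p+1)+T+2p\}$. Note that $d\log(NT)\le CNT\omega_{NT}$ and $T\le CNT\omega_{NT}$.

Since $\ell(x,y)\ge y^2/4-C$ and $\hat L(\hat Q_k)\le\hat L(0)+1=1$, we have $|\hat Q_k|^2\le CNT$. Also $\mathbb E|Q^p|^2\le CNT$.

*Step 1: entropy.* We use the fact that $n$ real polynomials of degree at most two in $d$ variables take at most $(100n)^d$ sign patterns (Warren, 1968; Pollack and Roy, 1993).

Let $Q$ be a random element of $\mathcal Q_{k_{\max}+r,p}$ with $\mathbb E|Q|^2\le CNT$. Let $M$ be the least positive integer bounding its entries in absolute value. Round each entry down to $\eta\mathbb Z$, where $\eta\le1$. Given $M$, the result is determined by the signs of at most $5NTM/\eta$ quadratic polynomials in the loadings and factors. Since $\mathbb EM\le C\sqrt{NT}$, the rounded matrix has entropy at most $Cd\log(NT/\eta)$. This applies to $\hat Q_k$, $Q^p$ and $\Delta$, and to their products with the indicator of any event.

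*Step 2: curvature.* Let $J=\hat L(\hat Q_k)+\hat L(Q^p)-2\hat L(Q^p+\Delta/2)$. For an event $E$, apply Lemma 1 to $y=(Q^p+\Delta/2)\mathbf 1_E$ and $h=\Delta\mathbf 1_E/2$. Rounding $\hat Q_k\mathbf 1_E$ and $Q^p\mathbf 1_E$ at $\eta=u/(8B)$ gives $v=0$ and $\bar{\mathcal E}\le Cd\log(NT)$. Choosing $E=\{J<c_1|\Delta|^2\}$, for a small constant $c_1>0$, yields
$$
\mathbb E\big(c_1|\Delta|^2-J\big)_+\le Cd\log(NT).
$$

*Step 3: the linear term.* Let $\Psi=(\psi(X_{it}-q_{it}))$ and $S=\Psi-w'(Q^0)$, and let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product. Round $\Delta\mathbf 1_E$ at $\eta=1/(NT)$, which changes its inner product with $\Psi$ by at most $1$.

By Assumption 2, inequality (A.2) applies to $A_z=\theta\langle\Psi,z\rangle-C_2\theta^2|z|^2$. Take $\theta$ to be a small constant and $E=\{\langle\Psi,\Delta\rangle>c_1|\Delta|^2/4\}$. Then
$$
\mathbb E\big(\langle\Psi,\Delta\rangle-c_1|\Delta|^2/4\big)_+\le Cd\log(NT).
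$$
In addition, $|\langle w'(Q^0),\Delta\rangle|\le c_1|\Delta|^2/4+C|w'(Q^0)|^2$, and $\mathbb E|w'(Q^0)|^2=4TW_N(q)\le CT$.

*Step 4: conclusion.* Put $L^*=\hat L(Q^0)-\langle S,Q^p-Q^0\rangle$ and $\hat D=\hat L(Q^p)-L^*\ge0$. By stationarity and Lemma 2,
$$
\mathbb E\hat D=TD_N(q,q^p)\le CT(N\gamma_p^2+1).
$$
Convexity gives $\hat L(Q^p+\Delta/2)\ge L^*-\langle S,\Delta\rangle/2$. By Steps 2 and 3, for every $k\le k_{\max}$,
$$
\hat L(\hat Q_k)-L^*\ \ge\ J-\hat D-\langle S,\Delta\rangle\ \ge\ \tfrac{c_1}2|\Delta|^2-\xi_k, \tag{A.7}
$$
where $\xi_k\ge0$ and $\mathbb E\xi_k\le CNT\omega_{NT}$.

For $k\ge r$ we also have $\hat L(\hat Q_k)-L^*\le\hat D+1$. Together with (A.7) and $\mathbb E|Q^p-Q^0|^2=NT\gamma_p^2$, this proves (a). It also shows that $\hat L(\hat Q_k)-L^*=O_P(NT\omega_{NT})$ for $k\ge r$.

For $k<r$, the condition in (b) gives $|\Delta|^2\ge\kappa NT/4$ with probability tending to one. Then (A.7) gives $\hat L(\hat Q_k)-L^*\ge cNT$ with probability tending to one. Since $P_{NT}\to0$, no $k<r$ is selected in the limit. Since $P_{NT}/\omega_{NT}\to\infty$, no $k>r$ is selected. ∎

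### A.6 Proof for Example 3

Assumption 1 holds for every $B$, by conditioning on $v$. Let $z_\tau$ be the normal $\tau$-quantile and $q_i^*=z_\tau(1+a_iv)^{1/2}$. The signs $\psi(X_i-q_i^*)$ are i.i.d. with mean zero. At $\tau=1/2$ we have $q^*=0$, so $r(1/2)=0$.

Now let $\tau\ne1/2$, and suppose that $q$ is a representation of finite rank $r$. Enlarge $B$ so that $B\ge2|z_\tau|$. Let $b^k$ consist of the first $k$ terms of the Taylor series of $q^*$ in $a_iv$. It has rank at most $k$ and satisfies $|b_i^k|\le B$ and $|b_i^k-q_i^*|\le C2^{-k}$.

The residual signs at $b_i^k$ and $q_i^*$ differ with probability at most $C2^{-k}$, so $R_N(b^k)\le C(1+N2^{-k})$. By Lemma 3(i), for $k>r$,
$$
\|q-b^k\|_N^2\le Ck(1+N2^{-k}).
$$
Letting $N\to\infty$ and then $k\to\infty$ gives $\|q-q^*\|_N^2=o(N)$.

On the other hand, the kernel $(1+av)^{1/2}$ has infinite rank, because none of its Taylor coefficients in $av$ vanishes. By equidistribution, the $(r+1)$-th eigenvalue of $N^{-1}(\mathbb E[q_i^*q_j^*])_{i,j\le N}$ has a positive limit. This contradicts $\|q-q^*\|_N^2=o(N)$. ∎
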